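# Hierarchical RBF-KANs of Width $2d+1$ Reduce the Effective Dimension of Smooth Functions to $O(\log d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A single block of the hierarchical radial-basis-function Kolmogorov–Arnold network (RBF-KAN) is a sum of $2d+1$ terms $\Phi_q(\sum_p\phi_{q,p}(x_p))$, where each univariate function is a combination of $N$ Gaussians. Its dimension-free rate was derived by assuming that the target has a smooth Kolmogorov–Arnold representation. We obtain rates from the smoothness of the target alone. For $d\ge3$, every function in $C^{2d+1}([0,1]^d)$ is approximated in $L^r$, $r<\infty$, at the rate $N^{-1/D_d}$ with $D_d\le\frac12\ln d+1$. More generally, for large $d$, a block with $m\le 2d+1$ terms has effective dimension $d/\min\{s,m\}$ on $C^s$, up to a logarithmic factor. With $O(d\log d)$ terms the exponent is dimension-free. Two blocks, or one block of polynomial width, give these exponents in the uniform norm. We also construct exact representations with $O(d\log d)$ continuously differentiable outer functions and discontinuous inner functions.

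## Highlights

- At the classical width $2d+1$, all sufficiently smooth functions have effective dimension at most $\frac12\ln d+1$.
- A dimension-free exponent requires width $\Omega(d)$ and is attained at width $O(d\log d)$.
- Every fixed algebraic order is attained in the uniform norm at a width polynomial in $d$.

## 1. Introduction

Kolmogorov (1957) proved that every continuous function of $d$ variables is a sum of $2d+1$ univariate functions of additive functions. Kolmogorov–Arnold networks (KANs) make these univariate functions trainable, using splines (Liu et al., 2024) or radial basis functions (Chiu et al., 2026). The hierarchical RBF-KAN of Xia and Shen (2026) keeps exactly $2d+1$ terms per output. Within a block, accuracy can then be bought only by increasing the number $N$ of Gaussians per edge. Xia and Shen argue that this architecture reduces the effective dimension of the problem. They state the rate $N^{-1/10}$ under the assumption that the inner and outer functions of the target have bounded derivatives.

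Kolmogorov's theorem does not supply that regularity, and the dimension-free rates of Lai and Shen (2021) and Liu et al. (2024) rest on similar assumptions. Less is known without them. Schmidt-Hieber (2021) obtains the exponent $s/d$ for Hölder smoothness $s\le1$ and points out that his representation does not transfer higher smoothness. Song et al. (2025) let the number of terms grow with the accuracy, and Wang et al. (2024) let the depth grow. Ni et al. (2026) prove that spline KANs need at least $c\varepsilon^{-d/(4s)}$ parameters for uniform accuracy $\varepsilon$ on $C^s$, so a dimension-free exponent requires $s$ to grow with $d$. It is not evident that $2d+1$ terms can exploit such smoothness. Writing local Taylor polynomials as ridge functions in fixed directions already takes $d(d+1)/2$ directions for the quadratic part.

We show that, up to a logarithm, each additional term lets a block exploit one more derivative, in every dimension. Our contributions are the following.

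- We prove an explicit trade-off between width, smoothness and rate. At width $2d+1$, the $L^2$ rate on $C^{2d+1}$ is better than $N^{-1/10}$ for all $3\le d\le10^8$.
- We prove lower bounds that allow every parameter to depend on the target. They match the upper bound up to a logarithm.
- We extend the rates to the uniform norm and construct exact representations with smooth outer functions.

Several ingredients are borrowed. Reading digits as coefficients of a polynomial, to be evaluated and interpolated, goes back to Toom (1963). Kedlaya and Umans (2011) and Bhargava et al. (2021) use related reductions to evaluate polynomials from small tables. Sums of tables derived from Taylor expansions are standard in computer arithmetic (de Dinechin and Tisserand, 2005). Encoding more significant digits by polynomials of lower degree is the principle of priority encoding (Albanese et al., 1996). The uniform result uses Kolmogorov's shifted grids and Ben-Or's interpolation formula for symmetric polynomials (see Nisan and Wigderson, 1997). The lower bounds adapt entropy counting (Kolmogorov and Tikhomirov, 1959), sign counting (Warren, 1968; Maiorov, 1999) and derivative counting (Ostrowski, 1920).

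Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. The theorems are proved in the appendices.

## 2. Approximation rates of the hierarchical RBF-KAN for smooth functions

Let $d\ge2$, $\Omega=[0,1]^d$ and $\|u\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha u\|_\infty$, where $s$ is a positive integer. Put $B(t)=e^{-t^2}$. A *block of width $m$* with $N$ Gaussians per edge is a function

$$
\hat u(\boldsymbol x)=\sum_{q=1}^m\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big),\tag{1}
$$

in which every $\Phi_q$ and $\phi_{q,p}$ has the form $\sum_{i=1}^Nw_iB(\beta_i(t-c_i))$ with $\beta_i>0$. The numbers $w_i,\beta_i,c_i$ are its *parameters*. The single-block hierarchical RBF-KAN has $m=2d+1$.

We write $H_m=1+\frac12+\dots+\frac1m$ and always take $0<\varepsilon<\frac12$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the dimension, width, smoothness and norm, but not on $\varepsilon$ or $N$. Statements about growth in $d$, such as $O(d\log d)$, have their usual meaning.

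### 2.1. Approximation by a single block

**Theorem 2.1.** Let $1\le s\le m$, $\kappa=\lceil m/s\rceil$ and

$$
D=\frac dm\,(\kappa+H_m-H_\kappa)\le\frac ds+\frac dm(1+\ln s).\tag{2}
$$

Let $1\le r<\infty$ and let $\nu$ be a Borel probability measure on $\Omega$. For every $\varepsilon$ and every $u$ with $\|u\|_{C^s}\le1$, there is a block $\hat u$ of width $m$ such that

$$
\|u-\hat u\|_{L^r(\nu)}\le\varepsilon .
$$

Each outer function has at most $C\varepsilon^{-D}$ Gaussians, each inner function has at most $C\varepsilon^{-1}\ln^2(1/\varepsilon)$ Gaussians, and all parameters are bounded by $\varepsilon^{-C}$. Only the outer coefficients depend on $u$. They are linear in $u$ and bounded by $C$.

The proof is in Appendix A. Each term of (1) reads the leading digits of $\boldsymbol x$ and a few linear combinations of the remaining digits. No single term determines $u(\boldsymbol x)$ accurately, but their sum does, by Lagrange interpolation.

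**Corollary 2.1.** Let $N\ge2$ and $\|u\|_{C^m}\le1$. There is a block of width $m$ with $N$ Gaussians per edge whose $L^r(\nu)$ error is at most

1. $CN^{-1/D_d}$, if $d\ge3$ and $m=2d+1$, where
$$D_d=\frac{d\,H_{2d+1}}{2d+1}\le\frac12\ln d+1;$$
2. $CN^{-1}\ln^2N$, if $m\ge3d\ln(2d)$.

*Proof.* Take $s=m$, so that $D=dH_m/m\le d(1+\ln m)/m$. In the first case, $D_d\ge D_3>1$, so the outer functions determine $N$. In the second case, $D<1$, so the inner functions do. ∎

If all Gaussians on an edge must share one scale, Theorem 2.1 holds with $C\varepsilon^{-1-r}\ln(1/\varepsilon)$ inner Gaussians (Remark A.1). The $L^2$ exponent $D_d$ then becomes $\max\{3,D_d\}$, up to a logarithmic factor in $N$.

### 2.2. Lower bounds and the effective dimension

**Definition 1.** The *effective dimension* $D^*(d,m,s)$ is the infimum of all $D'>0$ for which some constant $C$ has the following property. For every $\varepsilon$, every $u$ with $\|u\|_{C^s}\le1$ is within $\varepsilon$ in $L^2(\Omega)$ of a block of width $m$ with $N\le C\varepsilon^{-D'}$ and parameters bounded by $\varepsilon^{-C}$.

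In this definition the inner functions may depend on $u$.

**Theorem 2.2.** For all $d,m,s$,

$$
D^*(d,m,s)\ge\max\Big\{\frac ds,\ \frac{d-1}m-1\Big\}.
$$

Moreover, $D^*(d,m,s)\ge1/(2k)$ for every integer $k\ge2$ with $km<\lfloor d/k\rfloor^{k-1}$.

The proof is in Appendix B. The two bounds involving $m$ already hold for suitable fixed polynomial targets.

**Corollary 2.2.** Let $d\ge57$, $m\le2d+1$ and $t=\min\{s,m\}$. Then

$$
\frac d{8t}\le D^*(d,m,s)\le\frac dt\,(2+\ln t).
$$

*Proof.* The right-hand side is at least $1$, so the upper bound follows from Theorem 2.1 with smoothness $t$. Since $3m<\lfloor d/3\rfloor^2$, Theorem 2.2 gives $D^*\ge\frac16$. Averaging two of its bounds yields

$$
D^*\ge\frac17\Big(\frac{d-1}m-1\Big)+\frac67\cdot\frac16=\frac{d-1}{7m}\ge\frac d{8m}.
$$

Together with $D^*\ge d/s$, this proves the lower bound. ∎

Thus the least width that keeps the effective dimension of smooth functions bounded lies between the orders $d$ and $d\log d$.

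### 2.3. Approximation in the uniform norm

The block in Theorem 2.1 is inaccurate on thin slabs where its inner functions pass between plateaus. These errors can be cancelled at a cost polynomial in $d$.

**Theorem 2.3.** Let $s,m,D$ be as in Theorem 2.1, let $k\ge1$ be an integer, and let $\|u\|_{C^{s+k-1}}\le1$. For every $\varepsilon$ there is a block $\hat u$ of width $(d+1)^3\binom{d+k-1}{d}m$, with parameters bounded by $\varepsilon^{-C}$, such that

$$
\|u-\hat u\|_\infty\le\varepsilon,\qquad N\le C\varepsilon^{-\max\{D,\,1/k\}}\ln^2(1/\varepsilon).
$$

If $k=1$ and $m=2d+1$, the same bounds hold for a two-block network. It has $2d+1$ intermediate outputs, each of the form (1) with width $2d+1$, followed by one more block of width $2d+1$.

The proof is in Appendix C. The choice $s=m=\lceil3kd\ln(2kd)\rceil$ gives $D<1/k$. Hence, for fixed $k$, width $O(d^{k+3}\log d)$ gives the uniform rate $N^{-k}\ln^{2k}N$ for all sufficiently smooth targets. By Theorem 2.2, the power of $d$ must grow linearly with $k$.

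### 2.4. Exact representation with smooth outer functions

If the inner functions may be discontinuous, smoothness of the outer functions can be proved rather than assumed.

**Theorem 2.4.** Let $m=2^\mu$ with an integer $\mu\ge1$, and let $0<\gamma<m/(4d(\mu+1))$. There are bounded functions $\phi_{q,p}$, continuous off the dyadic rationals, such that every $u\in C^m(\Omega)$ satisfies

$$
u(\boldsymbol x)=\sum_{q=1}^m\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big)\quad\text{for all }\boldsymbol x\in\Omega,
$$

with outer functions $\Phi_q$ in the Hölder class $C^\gamma(\mathbb R)$.

The proof is in Appendix D. Taking $d<m\le2d$ gives the exponent $\gamma=1/(4\log_2(4d))$ within Kolmogorov's number of terms. The representation of Schmidt-Hieber (2021), whose inner function is also discontinuous, has exponent $\ln2/(d\ln3)$. With $m=O(d\log d)$, the outer functions in Theorem 2.4 are continuously differentiable.

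## 3. Illustrative examples

These examples are analytical and involve no training.

**Example 1.** Let $m=s=3$, and write each coordinate with $18$ digits in a large base $b$. Keep the first six digits, which form a point $\boldsymbol z$. Read the next six as three linear polynomials in $t$, and the last six as two quadratic polynomials. With $h=b^{-6}$, this gives

$$\boldsymbol x=\boldsymbol z+h\boldsymbol Y_1(1/b)+h^2\boldsymbol Y_2(1/b)+O(h^3),\qquad \deg\boldsymbol Y_j\le j.$$

The polynomial

$$
F(t)=u(\boldsymbol z)+h\,u'(\boldsymbol z)[\boldsymbol Y_1(t)]+h^2\Big(u'(\boldsymbol z)[\boldsymbol Y_2(t)]+\tfrac12u''(\boldsymbol z)[\boldsymbol Y_1(t),\boldsymbol Y_1(t)]\Big)
$$

has degree at most two, and $F(1/b)=u(\boldsymbol x)+O(b^{-18})$. It is determined by $F(1),F(2),F(3)$. Each of these values depends on only $6+3+2=11$ integers of size $O(b)$ per coordinate. Three terms therefore handle the full Hessian in every dimension, and $D=11d/18$.

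**Example 2.** At width $2d+1$, Corollary 2.1 gives the following exponents.

| $d$ | $3$ | $6$ | $10$ | $10^2$ | $10^4$ | $10^8$ |
|---|---|---|---|---|---|---|
| $D_d$ | 1.11 | 1.47 | 1.74 | 2.93 | 5.24 | 9.85 |

**Example 3.** Consider a random field $G(\boldsymbol x,\boldsymbol\omega)$, where $\boldsymbol\omega$ has any law $\pi$ on $[0,1]^n$ and $G\in C^{2(d+n)+1}$. Apply Corollary 2.1 in $L^2(\nu\otimes\pi)$, and couple the field and the block through the same $\boldsymbol\omega$. Their laws $f_{\boldsymbol x}$ and $\hat f_{\boldsymbol x}$ at $\boldsymbol x$ satisfy

$$
\int_\Omega W_2^2(f_{\boldsymbol x},\hat f_{\boldsymbol x})\,\nu(\mathrm d\boldsymbol x)\le C_G\,N^{-2/D_{d+n}}.
$$

Here the noise is an additional input, whereas it enters the stochastic network of Xia and Shen multiplicatively.

## 4. Summary and conclusion

A hierarchical RBF-KAN of the classical width has effective dimension $O(\log d)$ on all sufficiently smooth functions. For large $d$ and every width up to $2d+1$, we determined the effective dimension up to a logarithmic factor.

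These results concern exponents as $\varepsilon\to0$. The constants grow extremely fast with $d$ and $m$, so the theorems do not give small networks at practical accuracies, and they say nothing about training. Two questions remain open. The first is whether the logarithm is necessary at width $2d+1$. The second is whether one block of nearly linear width attains the same exponents in the uniform norm.

## Appendix A. Proof of Theorem 2.1

We first approximate $u$ by a sum of $m$ tables and then realize the tables with Gaussians.

**Lemma A.1.** There are an integer $A$ with $A^d\le C\varepsilon^{-D}$ and maps $a_1,\dots,a_m:[0,1]\to\{0,\dots,A-1\}$ with the following property. For every $u$ with $\|u\|_{C^s}\le1$, there are tables $T_q:\{0,\dots,A^d-1\}\to[-C,C]$, linear in $u$, such that

$$
\Big|u(\boldsymbol x)-\sum_{q=1}^mT_q\Big(\sum_{p=1}^dA^{p-1}a_q(x_p)\Big)\Big|\le C\varepsilon\quad\text{for all }\boldsymbol x\in\Omega.
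$$

*Proof.* Put $n=m!$, $b=\lceil\varepsilon^{-1/(nm)}\rceil\ge2$ and $h=b^{-n}$, so that $h^m\le\varepsilon$. For each $x\in[0,1]$, fix an expansion $x=\sum_{i\ge1}\xi_ib^{-i}$ with digits in $\{0,\dots,b-1\}$. Let $z(x)$ be its truncation after $\kappa n$ digits.

For $\kappa\le j<m$, cut the digits in positions $jn+1,\dots,(j+1)n$ into $n/(j+1)$ words of length $j+1$. For $0\le l<n/(j+1)$, define

$$
W_{j,l}(t)=\sum_{i=0}^j\xi_{jn+l(j+1)+i+1}\,t^i,\qquad Y_j(t)=\sum_lb^{-l(j+1)-1}W_{j,l}(t).
$$

Then $\deg Y_j\le j$, and $h^jY_j(1/b)$ is exactly the contribution of these $n$ digits to $x$. Hence

$$
\bar x:=z(x)+\sum_{j=\kappa}^{m-1}h^jY_j(1/b)\quad\text{satisfies}\quad |x-\bar x|\le h^m,\quad|\bar x-z(x)|\le h^\kappa.\tag{3}
$$

For $q\in\{1,\dots,m\}$, the value $W_{j,l}(q)$ is an integer in $[0,m^mb)$, and $|Y_j(q)|\le C$. Let $a_q(x)$ be an injective numbering of the tuple $\big(z(x),(W_{j,l}(q))_{j,l}\big)$. There are $n(H_m-H_\kappa)$ words, so we may take

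$$
A=b^{\kappa n}(m^mb)^{n(H_m-H_\kappa)},\qquad A^d\le Cb^{nmD}\le C\varepsilon^{-D}.
$$

Apply this construction to every coordinate of $\boldsymbol x$, obtaining vectors $\boldsymbol z$, $\bar{\boldsymbol x}$ and $\boldsymbol Y_j(t)$. Write $u^{(i)}(\boldsymbol z)$ for the $i$-th derivative as a multilinear form, and set

$$
F(t)=\sum_{i=0}^{s-1}\frac1{i!}\sum_{\substack{j_1,\dots,j_i\ge\kappa\\ j_1+\dots+j_i<m}}h^{j_1+\dots+j_i}\,u^{(i)}(\boldsymbol z)\big[\boldsymbol Y_{j_1}(t),\dots,\boldsymbol Y_{j_i}(t)\big].\tag{4}
$$

The Taylor polynomial of degree $s-1$ at $\boldsymbol z$ approximates $u(\bar{\boldsymbol x})$ within $Ch^{\kappa s}\le Ch^m$. Expanding it by (3) gives $F(1/b)$ plus boundedly many terms with $j_1+\dots+j_i\ge m$. Each of those is $O(h^m)$, since $0\le Y_j(1/b)\le1$. Therefore $|u(\boldsymbol x)-F(1/b)|\le C\varepsilon$.

Every term in (4) has degree at most $j_1+\dots+j_i<m$ in $t$. If $L_q$ are the Lagrange polynomials for the nodes $1,\dots,m$, then

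$$
F(1/b)=\sum_{q=1}^mL_q(1/b)F(q).
$$

The $q$-th summand is bounded by $C$ and linear in $u$. It depends on $\boldsymbol x$ only through $a_q(x_1),\dots,a_q(x_d)$, which are the base-$A$ digits of the argument of $T_q$. This defines $T_q$, with unused entries set to zero. ∎

The next lemma uses standard sinc quadrature (Stenger, 1993).

**Lemma A.2.** Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise polynomial of degree at most $n$, with at most $M\ge1$ knots. Suppose that $M$, the knots and the coefficients of all pieces are bounded by $R\ge2$. Then $\phi$ is within $1/R$ on $[-R,R]$ of a sum of at most $CM\ln^2R$ Gaussians with parameters bounded by $R^C$, where $C=C(n)$.

*Proof.* The function $\phi$ is a polynomial plus at most $nM$ truncated powers $(t-t_i)_+^k$, $1\le k\le n$, with coefficients bounded by $R^C$. It therefore suffices to approximate $t^k$ for $k\ge0$, and $t^k\operatorname{sign}t$ for $k\ge1$, on $[-2R,2R]$. We need any prescribed accuracy $R^{-C_1}$ with $O(\ln^2R)$ Gaussians.

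The entire function $G(y)=\frac2{\sqrt\pi}e^yB(e^y)$ has integral $1$ over $\mathbb R$ and satisfies $|G(y)|\le Ce^{-|\operatorname{Re}y|}$ for $|\operatorname{Im}y|\le\pi/8$. Shifting the contour gives $|\widehat G(\omega)|\le Ce^{-\pi|\omega|/8}$. For an integer $Q\ge1$, Poisson summation then gives

$$Q^{-1}\sum_{j\in\mathbb Z}G(y+j/Q)=1+O(e^{-Q})$$

uniformly in real $y$. Taking $y=\ln|t|$ and truncating the sum yields, for $t\ne0$,

$$
\Big|\operatorname{sign}t-\frac2{Q\sqrt\pi}\sum_{|j|\le Q^2}e^{j/Q}\,t\,B(e^{j/Q}t)\Big|\le C\big(|t|+|t|^{-1}\big)e^{-Q}.
$$

Multiply by $t^k$ and take $Q=\lceil C\ln R\rceil$. Also, $t^k$ is approximated by $t^kB(\beta t)$ with $\beta=R^{-C}$.

It remains to treat terms $t^iB(\beta t)$ with $i\le n+1$ and $R^{-C}\le\beta\le R^C$. The function $z^iB(z)$ is a fixed linear combination of $B,B',\dots,B^{(i)}$. Replacing these derivatives by difference quotients of step $\delta$ gives $i+1$ Gaussians and a uniform error $O(\delta)$. A sufficiently high power of $1/R$ serves as $\delta$. ∎

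**Inner functions.** Fix an integer $K\ge1$, a number $0<\eta\le\frac14$ and a shift $\omega\in[0,1)$. Define a rounding map on $[0,1]$ and a set of gaps by

$$
\rho_\omega(t)=\max\Big\{0,\frac{\lfloor Kt-\omega\rfloor+\omega}K\Big\},\qquad J_\omega=\{t:\operatorname{dist}(Kt-\omega,\mathbb Z)\le\eta\}.
$$

Then $0\le t-\rho_\omega(t)\le1/K$. Interpolating across the gaps gives a continuous piecewise linear function $\psi_{\omega,q}$ that equals $a_q\circ\rho_\omega$ on $[0,1]\setminus J_\omega$. It has $O(K)$ knots and slopes bounded by $AK/\eta$. Put

$$
g_{\omega,q}(\boldsymbol x)=\sum_{p=1}^dA^{p-1}\psi_{\omega,q}(x_p).\tag{5}
$$

If no coordinate of $\boldsymbol x$ lies in $J_\omega$, then (5) is the argument of $T_q$ for the rounded point $\rho_\omega(\boldsymbol x)$.

**Completion of the proof.** Take $K=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon^r/4$. For fixed $\boldsymbol x$, the shifts for which some coordinate lies in $J_\omega$ have measure at most $2d\eta$. By Fubini's theorem, we can fix $\omega$ so that these exceptional points $\boldsymbol x$ have $\nu$-measure at most $2d\eta$.

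Define

$$
\Phi_q(z)=\sum_{i=0}^{A^d-1}T_q(i)\,B\big((z-i)/\varepsilon\big).
$$

Then $|\Phi_q|\le C$ and $|\Phi_q'|\le C/\varepsilon$ on $\mathbb R$, and $|\Phi_q(i)-T_q(i)|\le C\varepsilon$. By Lemma A.2 with $R=\varepsilon^{-C}$, each $A^{p-1}\psi_{\omega,q}$ is within $\varepsilon^2$ of a sum $\phi_{q,p}$ of $CK\ln^2(1/\varepsilon)$ Gaussians.

The resulting block has error at most $C\varepsilon$ off the exceptional set, by Lemma A.1, and at most $C$ on it. Its $L^r(\nu)$ error is therefore at most $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the theorem. The inequality in (2) follows from $\kappa\le m/s+1$ and $H_m-H_\kappa\le\ln(m/\kappa)\le\ln s$. ∎

**Remark A.1.** The outer Gaussians already share one scale. For the inner functions, extend $\psi=a_q\circ\rho_\omega$ by its endpoint values. Put $\Lambda=C\ln(1/\varepsilon)$, $\beta=\sqrt\Lambda K/\eta$ and $\tau=\eta/(\Lambda K)$, and use

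$$
\frac{\tau\beta}{\sqrt\pi}\sum_{-1\le i\tau\le2}\psi(i\tau)B(\beta(t-i\tau)).
$$

For $t\in[0,1]$, the Gaussian weights sum to $1+O(e^{-\Lambda})$ by Poisson summation. Those with $|t-i\tau|\ge\eta/K$ sum to $O(e^{-\Lambda})$. The error off $J_\omega$ is thus $O(Ae^{-\Lambda})$, and there are $O(\varepsilon^{-1-r}\ln(1/\varepsilon))$ terms.

## Appendix B. Proof of Theorem 2.2

Suppose that $\|u-\hat u\|_{L^2}\le\varepsilon$, where $N$ and all parameters of $\hat u$ are bounded by $\varepsilon^{-C_0}$. Constants may now depend on $C_0$. We take $\varepsilon$ small.

**The bound $d/s$.** Place disjoint smooth bumps of height $C\varepsilon$ on a grid of mesh $C'\varepsilon^{1/s}$. Choose their signs from a binary code of positive rate and positive relative distance. This gives $\exp(c\varepsilon^{-d/s})$ functions in the unit ball of $C^s$ that are $5\varepsilon$-separated in $L^2$.

Rounding all parameters up to multiples of $\varepsilon^C$ changes a block by at most $\varepsilon$. It leaves at most $\exp(CN\ln(1/\varepsilon))$ blocks. Hence $N\ln(1/\varepsilon)\ge c\varepsilon^{-d/s}$.

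**Reduction to piecewise polynomials.** Let $\Lambda=C\ln(1/\varepsilon)$ and $n=\lceil e^2\Lambda\rceil$. Replace $B(t)$ by $\sum_{i<n}(-t^2)^i/i!$ on $[-\sqrt\Lambda,\sqrt\Lambda)$ and by zero elsewhere. Since $\Lambda^n/n!\le e^{-n}$, the uniform error is at most $e^{-\Lambda}$.

The original outer functions are $\varepsilon^{-3C_0}$-Lipschitz. If the constant in $\Lambda$ is large, the resulting function $\tilde u$ therefore satisfies $\|u-\tilde u\|_{L^1}\le2\varepsilon$. It has the form (1), with edge functions $\tilde\Phi_q,\tilde\phi_{q,p}$ that are piecewise polynomials of degree at most $C\Lambda$ with at most $2N$ breakpoints.

**The bound $(d-1)/m-1$.** Write $\boldsymbol x=(\boldsymbol x',y)$ and take $u=c\sum_{p<d}x_py^p$, with $c$ so small that $\|u\|_{C^s}\le1$. For $1\le i<d$, choose $y_i\in[\frac{2i-1}{2d},\frac{2i}{2d}]$ such that

$$\int|u-\tilde u|(\boldsymbol x',y_i)\,\mathrm d\boldsymbol x'\le4d\varepsilon.$$

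The matrix $V=(cy_i^p)_{i,p}$ and its inverse are bounded independently of $\varepsilon$. Define $\Gamma:\mathbb R^m\to\mathbb R^{d-1}$ by

$$
\Gamma_i(\boldsymbol z)=\sum_{q=1}^m\tilde\Phi_q\big(z_q+\tilde\phi_{q,d}(y_i)\big).
$$

On a set of $\boldsymbol x'$ of measure at least $\frac12$, the point $V\boldsymbol x'$ is within $C\varepsilon$ of the image of $\Gamma$. That image therefore meets at least $c\varepsilon^{-(d-1)}$ half-open cells of the grid of mesh $\varepsilon$ inside a fixed ball.

We use the following theorem (Warren, 1968; Pollack and Roy, 1993): $M\ge m$ real polynomials of degree at most $n\ge1$ in $m$ variables realize at most $(CnM/m)^m$ sign vectors in $\{-1,0,1\}^M$.

The space $\mathbb R^m$ splits into at most $(CN)^m$ boxes on which $\Gamma$ is a polynomial map of degree at most $C\Lambda$. Within the fixed ball, the cell containing $\Gamma(\boldsymbol z)$ is determined by the signs of $O(1/\varepsilon)$ polynomials $\Gamma_i-j\varepsilon$. Hence

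$$
c\varepsilon^{-(d-1)}\le(CN)^m(C\Lambda/\varepsilon)^m,
$$

which gives $N\Lambda\ge c\varepsilon^{1-(d-1)/m}$.

**The bound $1/(2k)$.** Choose disjoint sets $I_1,\dots,I_k$ of $n=\lfloor d/k\rfloor$ coordinates each. The tensors on $I_1\times\dots\times I_k$ of rank at most $m$ are the image of a polynomial map on $\mathbb R^{knm}$. Since $knm<n^k$, they lie in a proper algebraic subset. Fix a tensor $\tau$ outside this subset, so small that

$$
u=\sum_{p_1\in I_1,\dots,p_k\in I_k}\tau_{p_1\dots p_k}\,x_{p_1}\cdots x_{p_k}
$$

has $\|u\|_{C^s}\le1$.

Cut $\Omega$ into $K^d$ equal cubes, where $K=\lceil C_1\Lambda N\rceil$. The inner functions have at most $C\Lambda N$ breakpoints and turning points in total. For large $C_1$, all inner functions are monotone polynomials on at least three quarters of the cubes. Cut each such cube into $K^d$ equal subcubes.

Fix one of these cubes and an index $q$. After reflecting coordinates, $\tilde g_q=\sum_p\tilde\phi_{q,p}$ is nondecreasing in each variable. The subcubes lie on at most $dK^{d-1}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal, the ranges of $\tilde g_q$ have disjoint interiors. Thus a given breakpoint of $\tilde\Phi_q$ is interior to the range on at most a fraction $d/K$ of the subcubes. For large $C_1$, all outer breakpoints together affect a fraction at most $2mNd/K\le\frac14$.

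The remaining subcubes fill more than half of $\Omega$. On each of them, $\tilde u$ agrees almost everywhere with a function $P$ of the form (1) whose edges are single polynomials, and $\deg P\le C\Lambda^2$. On one of them, the mean of $|P-u|$ is at most $4\varepsilon$.

For a polynomial of degree at most $\ell\ge1$ on a cube of side $\delta$, the Markov and Nikolskii inequalities bound each derivative of order $k$ by $C\ell^{2k+2d}\delta^{-k}$ times the mean absolute value. At the center of our subcube this gives

$$
|\partial_{p_1}\cdots\partial_{p_k}P-\tau_{p_1\dots p_k}|\le C\Lambda^CK^{2k}\varepsilon .
$$

The indices are distinct, so $\partial_{p_1}\cdots\partial_{p_k}P=\sum_q\tilde\Phi_q^{(k)}\prod_i\tilde\phi_{q,p_i}'$. This tensor has rank at most $m$, and its distance from $\tau$ is therefore at least a fixed $c>0$. Hence $N\ge c\Lambda^{-C}\varepsilon^{-1/(2k)}$. ∎

## Appendix C. Proof of Theorem 2.3

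For $0\le j\le d$, put $\lambda_j=\prod_{0\le i\le d,\,i\ne j}(j-i)^{-1}$. By Lagrange interpolation,

$$
\sum_{j=0}^d\lambda_jP(j)=\text{the coefficient of }t^d\text{ in }P,\qquad\text{if }\deg P\le d.\tag{6}
$$

**Step 1: a partition of unity that vanishes on the gaps.** Use (5) with $K=\lceil\varepsilon^{-1/k}\rceil$, $\eta=1/(4d+4)$ and the shifts $\sigma/(d+1)$, $\sigma=0,\dots,d$. Denote the resulting objects by $\rho_\sigma$, $J_\sigma$ and $g_{\sigma,q}$.

The sets $J_\sigma$ are at distance at least $1/(2(d+1)K)$ from each other. Hence there is a continuous piecewise linear $\theta:[0,1]\to[0,d]$, with $O(K)$ knots and slopes $O(K)$, that equals $\sigma$ on $J_\sigma$. Put

$$
E_\sigma(\boldsymbol x)=\lambda_\sigma\prod_{p=1}^d(\sigma-\theta(x_p)).
$$

These functions are bounded, and (6) gives $\sum_\sigma E_\sigma=1$. Moreover, $E_\sigma$ vanishes whenever a coordinate lies in $J_\sigma$.

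For $|\alpha|<k$, apply Lemma A.1 to $\partial^\alpha u$. Let $\Phi_{\alpha,q}$ be the piecewise linear interpolant of its $q$-th table, extended by constants. It is bounded by $C$ and is $C$-Lipschitz. If $E_\sigma(\boldsymbol x)\ne0$, Taylor's formula at $\rho_\sigma(\boldsymbol x)$ gives

$$
u(\boldsymbol x)=\sum_{|\alpha|<k}\sum_{q=1}^m\frac1{\alpha!}\Phi_{\alpha,q}(g_{\sigma,q}(\boldsymbol x))\,(\boldsymbol x-\rho_\sigma(\boldsymbol x))^\alpha+O(\varepsilon).
$$

Multiply by $E_\sigma$ and sum over $\sigma$. On all of $\Omega$ we obtain

$$
u(\boldsymbol x)=\sum_{\sigma,\alpha,q}\frac{\lambda_\sigma}{\alpha!}\,\Phi_{\alpha,q}(g_{\sigma,q}(\boldsymbol x))\prod_{p=1}^d\chi_{\sigma,\alpha_p}(x_p)+O(\varepsilon),\tag{7}
$$

where $\chi_{\sigma,i}(t)=(\sigma-\theta(t))(t-\rho_\sigma(t))^i$. These functions are bounded piecewise polynomials with $O(K)$ knots. They are continuous because $\sigma-\theta$ vanishes near each jump of $\rho_\sigma$.

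The sum (7) has $(d+1)\binom{d+k-1}dm$ terms, each a multiple of a product $\Phi(g)\prod_p\chi_p(x_p)$. It remains to approximate one such product with width $(d+1)^2$.

**Step 2: replacing the product by powers of additive functions.** Let $\ell$ be the Taylor polynomial of degree $d$ of $\ln(1+\cdot)$ at zero, and put

$$
R(t)=\prod_p(1+t\chi_p),\qquad v(t)=\sum_p\ell(t\chi_p).
$$

As polynomials in $t$, $R(t)$ and $\sum_{i\le d}v(t)^i/i!$ have bounded coefficients and agree through order $d$. The coefficient of $t^d$ in $R$ is $\prod_p\chi_p$. Applying (6) to $R(\varepsilon t)$, with $v_j=v(j\varepsilon)$, gives

$$
\prod_p\chi_p=\varepsilon^{-d}\sum_{j=0}^d\lambda_j\sum_{i=0}^d\frac{v_j^i}{i!}+O(\varepsilon).\tag{8}
$$

Each $v_j$ is a bounded additive function of $\boldsymbol x$.

**Step 3: multiplying by the table.** Let $\Phi^{(-i)}$ be the $i$-fold primitive of $\Phi$ based at zero, and let $\delta=\varepsilon^{d+1}$. Then

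$$
\begin{aligned}
\delta^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il\Phi^{(-i)}(g+l\delta v_j)
&=v_j^i\int_{[0,1]^i}\Phi\big(g+\delta v_j(t_1+\dots+t_i)\big)\,\mathrm d\boldsymbol t\\
&=v_j^i\,\Phi(g)+O(\delta).
\end{aligned}
$$

Multiply (8) by $\Phi(g)$, substitute this formula, and collect terms with the same $(j,l)$. Since $\varepsilon^{-d}\delta=\varepsilon$, we get

$$
\Phi(g)\prod_p\chi_p=\sum_{j,l=0}^d\Psi_{j,l}(g+l\delta v_j)+O(\varepsilon),
$$

where each $\Psi_{j,l}$ is a linear combination of $\Phi$ and its primitives. Every argument $g+l\delta v_j$ is additive, so this has the form (1) with width $(d+1)^2$.

**Step 4: passing to Gaussians.** All edges are continuous piecewise polynomials of bounded degree, with knots and coefficients bounded by $\varepsilon^{-C}$. Inner edges have $O(K)$ knots and outer edges have $O(A^d)$ knots. The outer functions are $\varepsilon^{-C}$-Lipschitz on a unit neighborhood of the range of their arguments. Apply Lemma A.2 first to the inner and then to the outer functions, with $R$ a sufficiently high power of $1/\varepsilon$. The total error remains $O(\varepsilon)$, and rescaling $\varepsilon$ proves the first assertion.

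**Two blocks.** Let $k=1$, $m=2d+1$ and $f_\sigma=\sum_q\Phi_{0,q}(g_{\sigma,q})$. The first block outputs $f_0,\dots,f_d$ and the approximations of $E_1,\dots,E_d$ given by (8), which have width $d+1$. All these outputs are bounded by $C$. By (7) and $\sum_\sigma E_\sigma=1$,

$$
u=f_0+\frac14\sum_{\sigma=1}^d\Big[(f_\sigma-f_0+E_\sigma)^2-(f_\sigma-f_0-E_\sigma)^2\Big]+O(\varepsilon).
$$

As a function of the $2d+1$ intermediate outputs, this expression has the form (1) with width $2d+1$ and polynomial edges. Lemma A.2 applies as in Step 4. ∎

## Appendix D. Proof of Theorem 2.4

Extend $u$ to a compactly supported $C^m$ function on $\mathbb R^d$. Constants in this appendix may depend on $u$. Use terminating binary expansions where possible, except that $1=0.11\ldots$. For a power of two $j$, let $\boldsymbol y_j\in[0,1]^d$ be formed from the binary digits of $\boldsymbol x$ in positions $j+1,\dots,2j$.

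Let $L$ range over $m,2m,4m,\dots$, and let $\boldsymbol z_L$ be $\boldsymbol x$ truncated after $L/m$ digits. With $S_L=\{L/m,2L/m,4L/m,\dots,L/2\}$, we have

$$
\boldsymbol x=\boldsymbol z_L+\sum_{j\in S_L}2^{-j}\boldsymbol y_j+O(2^{-L}).
$$

**A telescoping series.** Define

$$
P_L=\sum_{i=0}^{m-1}\frac1{i!}\sum_{\substack{j_1,\dots,j_i\in S_L\\ j_1+\dots+j_i<L}}2^{-(j_1+\dots+j_i)}u^{(i)}(\boldsymbol z_L)[\boldsymbol y_{j_1},\dots,\boldsymbol y_{j_i}].
$$

Taylor's formula gives, for arbitrary real vectors $\boldsymbol y_j\in[0,1]^d$,

$$
P_L=u\Big(\boldsymbol z_L+\sum_{j\in S_L}2^{-j}\boldsymbol y_j\Big)+O(2^{-L}).\tag{9}
$$

Put $Q_m=P_m$ and $Q_L=P_L-P_{L/2}$ for $L>m$. Then $u(\boldsymbol x)=\sum_LQ_L$.

For $L>m$, fixing $\boldsymbol z_L$ fixes both $\boldsymbol z_{L/2}$ and $\boldsymbol y_{L/(2m)}$. Thus, for fixed $\boldsymbol z_L$, each $Q_L$ is a polynomial of degree less than $m$ in $(\boldsymbol y_j)_{j\in S_L}$. If the entries of $\boldsymbol y_j$ are given weight $j$, all its monomials have weight less than $L$. By (9), $Q_L=O(2^{-L/2})$ on $[0,1]^{d\mu}$. Equivalence of norms on this fixed polynomial space shows that its coefficients are $O(2^{-L/2})$.

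**Tables for each level.** Put $b=2^{L/m}$. Each entry of $\boldsymbol y_j$ has $jm/L$ digits in base $b$. Hence $\boldsymbol y_j=\boldsymbol W_j(1/b)/b$, where $\boldsymbol W_j$ has these digits as coefficients and has degree less than $jm/L$.

Substituting $\boldsymbol W_j(t)/b$ for $\boldsymbol y_j$ turns $Q_L$ into a polynomial in $t$ of degree less than $m$. For $q=1,\dots,m$, the entries of $\boldsymbol W_j(q)$ are integers in $[0,m^mb)$. Interpolation as in Lemma A.1 therefore gives the exact identity

$$
Q_L=\sum_{q=1}^mT_{L,q}(n_{L,q}(\boldsymbol x)),\qquad n_{L,q}(\boldsymbol x)=\sum_{p=1}^dA_L^{p-1}a_{L,q}(x_p)\in\{0,\dots,A_L^d-1\}.
$$

Here $|T_{L,q}|\le C2^{-L/2}$ and $A_L=b(m^mb)^\mu$. The $a_{L,q}$ are dyadic step functions that do not depend on $u$.

**Combining the levels.** Put

$$
\delta_L=\prod_{L'\le L}(4A_{L'}^d)^{-1},\qquad\phi_{q,p}=\sum_L\delta_LA_L^{p-1}a_{L,q},\qquad g_q(\boldsymbol x)=\sum_p\phi_{q,p}(x_p).
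$$

The series converges uniformly, so $\phi_{q,p}$ is bounded and continuous off the dyadic rationals. The levels beyond $L$ contribute at most $\delta_L(\frac14+\frac1{16}+\cdots)=\delta_L/3$ to $g_q$. Consequently, $g_q/\delta_L$ is an integer congruent to $n_{L,q}$ modulo $A_L^d$, plus a number in $[0,\frac13]$.

Choose a smooth function $\zeta$ that equals $1$ on $[0,\frac13]$ and is supported in $(-\frac13,\frac23)$. Define

$$
\Phi_q(z)=\sum_L\sum_{i\in\mathbb Z}T_{L,q}(i\bmod A_L^d)\,\zeta(z/\delta_L-i).
$$

Then $\sum_q\Phi_q(g_q(\boldsymbol x))=\sum_LQ_L=u(\boldsymbol x)$.

The bumps within one level have disjoint supports, so level $L$ has $C^\gamma$ norm at most $C2^{-L/2}\delta_L^{-\gamma}$. Since $\sum_{L'\le L}L'<2L$,

$$
\delta_L^{-1}\le L^C\,2^{2d(\mu+1)L/m}.
$$

These norms are summable when $\gamma<m/(4d(\mu+1))$, and hence $\Phi_q\in C^\gamma(\mathbb R)$. ∎
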